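# S-REDCHO: Robust Exact Dynamic Consensus of High Order under Arbitrary Switching among Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how agents can track the average of time-varying signals, and its first $m$ derivatives, over a network that never stops changing. The REDCHO protocol needs only one shared scalar per agent, but its known convergence results require a graph that is fixed apart from isolated events. We show that this restriction cannot simply be dropped: for $m=1$ and suitable network sizes, every tuning of REDCHO fails under some switching among connected graphs. We then propose a modification, S-REDCHO, which shares the same single output and keeps the same assumption on the signals. Given a bound on the number of agents, it converges exactly, at every order $m\ge1$ and from every initial condition, under any measurable switching among connected undirected graphs. If the network is connected only over windows of small length $h$, the terminal error in the $\mu$-th derivative is $O(h^{m+1-\mu})$. For three or more agents, no deterministic protocol improves this order.

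## 1 Introduction

In dynamic consensus, each agent measures one signal and must estimate the average of all of them by talking to its neighbors. Derivatives of the average are also needed when the estimate drives a plant of higher relative degree. In mobile and wireless networks, this has to be done while links keep appearing and disappearing.

Linear protocols tolerate such changes, but leave a steady-state error for general signals [1, 2]. First order sliding modes remove this error [3, 4], at the price of a discontinuity of fixed size in the derivative of the output. Aldana-López, Aragüés and Sagüés used high order sliding modes to obtain the average and $m$ derivatives from one shared scalar. Their EDCHO protocol [5] requires a special initialization. Their REDCHO protocol [6] removes this requirement through damping parameters $\gamma_0,\dots,\gamma_m$. The main theorem of [6] gives convergence on a fixed connected graph from a region that grows with a gain $\theta$, and only a bounded error from elsewhere. Recently, Aldana-López [7, Corollary 2] proved global convergence, with a numerical gain design, when $\gamma_\mu$ is proportional to $m+1-\mu$. The graph is again fixed. Networks with persistent fast changes were left open in [6].

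Here we solve this problem for undirected networks. Compared with [6, 7], Theorem 8 allows **any measurable switching among connected graphs, with no dwell time**. Its convergence is global for any choice of positive $\gamma_0,\dots,\gamma_m$. It also bounds the error under short losses of connectivity, and under small noise and delays common to both ends of a link. Proposition 10 shows that the order of this bound in the length of the losses is optimal.

The theorem concerns a modified protocol, with $m+2$ additional local states and no additional communication. Some modification is unavoidable: by Proposition 9, the theorem is false for REDCHO itself at $m=1$, whatever the gains.

The design borrows several ideas. Its linear part and the splitting of the error come from [6]. The local correction terms are those of Levant's differentiator [8], and repeated contraction across scales is his method as well [8, 9]. Franceschelli, Giua and Pisano [10] showed that a sign coupling combined with a weaker local sign term produces consensus on a median. We use a homogeneous version of this mechanism to hide the topology from the higher order states. Finally, an auxiliary loop uses the controller of [11].

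### 1.1 Notation

We write $\mathbf 1$ for the vector of ones, $P=I-\mathbf 1\mathbf 1^T/n$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$. A bar denotes the average over agents. Vectors in $\mathbb R^{m+1}$ are indexed by $0,\dots,m$.

Let $\lceil r\rfloor^\alpha=|r|^\alpha\operatorname{sign}(r)$, applied componentwise to vectors, and $\psi(r)=\lceil r\rfloor^{m+1}$. The set $\operatorname{Sign}(r)$ is $\{\operatorname{sign}r\}$ for $r\ne0$ and $[-1,1]$ for $r=0$. The function $\operatorname{sat}$ clips to $[-1,1]$. For $k\ge1$ and $-1\le r'\le r\le1$,
$$2^{1-k}(r-r')^k\le\lceil r\rfloor^k-\lceil r'\rfloor^k\le k(r-r').\tag{1}$$

## 2 Problem statement

There are $n$ agents, where $2\le n\le N$ and only $N$ is known. Fix $m\ge1$. As in [6], agent $i$ has access to $\mathbf u_i=[u_i,\dot u_i,\dots,u_i^{(m)}]^T$, produces an output $y_i\in\mathbb R^{m+1}$, and shares only $y_{i,0}$. The network is described by measurable weights $a_{ij}(t)=a_{ji}(t)\in[0,a_{\max}]$, with $a_{ii}=0$ and known $a_{\max}\ge1$.

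**Assumption 1.** There is $h\ge0$ such that, for every nonempty proper set $S$ of agents and all $t_0\le t\le t'$,
$$\int_t^{t'}\sum_{i\in S,\,j\notin S}a_{ij}(r)\,dr\ge t'-t-h .$$

Any measurable switching among connected unweighted graphs satisfies this with $h=0$. For $h>0$ the graph may be disconnected at every instant. For example, suppose each cut is crossed by some link during at least a fraction $\alpha$ of every window of length $h$. Then the assumption holds when active links have weight $1/\alpha$.

**Definition 1.** A protocol achieves *global robust exact dynamic consensus (EDC)* if $y_i(t)-\bar{\mathbf u}(t)\to0$ for all $i$, along every solution and from every initial state.

Since the initial state is free, this property survives finitely many arrivals, departures or resets of agents. It suffices that the assumptions hold after the last such event.

Our protocol uses only the sign of the difference across each link. We model it by measurable functions
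$$\sigma_{ij}(t)=-\sigma_{ji}(t)\in\operatorname{Sign}\big((y_{i,0}-y_{j,0})(t-h_{ij}(t))+\nu_{ij}(t)\big).\tag{2}$$
Here $h_{ij}=h_{ji}\in[0,\min\{h,t-t_0\}]$ is a delay, for instance due to sampling, and $\nu_{ij}=-\nu_{ji}\in[-\nu,\nu]$ is a noise. The *ideal case* is $h=\nu=0$. It still allows arbitrarily fast switching.

## 3 S-REDCHO

Let $A_0$ be the upper shift matrix of size $m+1$, $B=[0,\dots,0,1]^T$ and $C=[1,0,\dots,0]$. For $\gamma_0,\dots,\gamma_m>0$, let $\Gamma=A_0-\operatorname{diag}(\gamma_0,\dots,\gamma_m)$, and let $G$ have rows $C,C\Gamma,\dots,C\Gamma^m$. Define $l=[l_0,\dots,l_m]^T$ by
$$\pi(\lambda):=\prod_{\mu=0}^m(\lambda+\gamma_\mu)=\lambda^{m+1}+\sum_{\mu=0}^m l_\mu\lambda^\mu .$$
The hypothesis on the signals is that of [6].

**Assumption 2.** Each $u_i^{(m)}$ is locally absolutely continuous, and $|\pi(d/dt)(u_i-\bar u)|\le L$ almost everywhere, for a known $L$.

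With $x_{i,m+1}=0$, the REDCHO protocol is
$$\dot x_{i,\mu}=x_{i,\mu+1}-\gamma_\mu x_{i,\mu}+k_\mu\theta^{\mu+1}\sum_ja_{ij}\lceil y_{i,0}-y_{j,0}\rfloor^{\frac{m-\mu}{m+1}},\qquad y_i=\mathbf u_i-Gx_i .\tag{3}$$
We keep the coupling in its last equation, and replace the other couplings by powers of a local scalar $q_i$. Put
$$s_i=\sum_ja_{ij}\sigma_{ij},\qquad p(r)=\big[k_0\theta\lceil r\rfloor^m,\ k_1\theta^2\lceil r\rfloor^{m-1},\ \dots,\ k_{m-1}\theta^m r,\ 0\big]^T .$$
Let $\mathcal K$ be the relay feedback of Proposition A.1 in the Appendix. Its values lie in $[-\beta,\beta]$, where $\beta$ depends only on $m$. The switching-robust protocol, S-REDCHO, is
$$\begin{aligned}
\dot q_i&=\theta\,(s_i-\sigma_i/N),&&\sigma_i\in\operatorname{Sign}(q_i),\\
\dot x_i&=\Gamma x_i+p(q_i)+B\,(k_m\theta^{m+1}s_i+v_i),&&v_i=\kappa_i+\operatorname{sat}(l^T\chi_i),\\
\dot\chi_i&=A_0\chi_i+Gp(q_i)+B\kappa_i,&&\kappa_i\in\mathcal K(\chi_i),\\
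y_i&=\mathbf u_i-Gx_i-C^T\psi(q_i).
\end{aligned}\tag{4}$$
The gains depend on a parameter $\varepsilon\in(0,1/2]$:
$$k_\mu=\varepsilon^{(\mu+1)(\mu+2)/2},\qquad k_m\theta^{m+1}\ge2N(L+2\beta+2).\tag{5}$$

A solution is a locally absolutely continuous function satisfying (2) and (4) almost everywhere, for some measurable selections. In the ideal case the right-hand side is measurable in time and upper semicontinuous in the state, with compact convex values, so solutions exist [12]. No solution escapes in finite time, because $\dot q_i$, $s_i$, $v_i$ and $\kappa_i$ are bounded.

The variables $q_i$ are the fastest. They bring all shared outputs close to a median of the values $u_i-x_{i,0}$, whichever graph is active. Each agent then corrects its state using its own distance to that median. These corrections do not sum to zero, so $\chi_i$ records them and $v_i$ undoes their effect on the average.

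The main result, stated in Section 7, is that (4) achieves global robust EDC in the ideal case whenever $\varepsilon$ is small enough. Sections 4–6 prepare its proof, with Assumptions 1 and 2 and condition (5) in force.

## 4 Towards convergence of S-REDCHO

The matrix $G$ is lower triangular with unit diagonal, so $GB=B$. By the Cayley–Hamilton theorem, $G\Gamma G^{-1}=\tilde\Gamma:=A_0-Bl^T$, as noted in [6]. Also $\dot{\mathbf u}_i=\tilde\Gamma\mathbf u_i+B\pi(d/dt)u_i$. Hence $z_i:=G^{-1}\mathbf u_i-x_i$ satisfies
$$\dot z_i=\Gamma z_i-p(q_i)+B\big(\pi(d/dt)u_i-v_i-k_m\theta^{m+1}s_i\big).$$
With $e:=G\bar x-\bar\chi$, the tracking error splits as
$$y_i-\bar{\mathbf u}=\underbrace{G(z_i-\bar z)-C^T\psi(q_i)}_{\text{consensus error}}-\underbrace{(\bar\chi+e)}_{\text{consensus component}}.\tag{6}$$

We examine the consensus error at one scale at a time. Assume from now on that $\gamma_0h\le\varepsilon$, and fix $\Lambda\ge\max_\mu\gamma_\mu/\min_\mu\gamma_\mu$. Take $t_1\ge t_0+h$ and $R>0$ with
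$$R\ge R_*:=\max\{\theta h/\varepsilon,\ (\nu/\varepsilon)^{1/(m+1)}\}.$$
Let $\mathbf z_\mu=[z_{1,\mu},\dots,z_{n,\mu}]^T$, and stack $q,s,\sigma,u,v$ in the same way. With $k_{-1}=1$, define
$$\tau=\frac{\theta(t-t_1)}R,\quad Q=\frac qR,\quad Z_\mu=\frac{P\mathbf z_\mu}{k_{\mu-1}\theta^\mu R^{m+1-\mu}},\quad Z_{m+1}=\frac{P(\pi(d/dt)u-v)}{k_m\theta^{m+1}} .$$
Put $g_\mu=\gamma_\mu R/\theta$, $g_{\max}=\max_\mu g_\mu$ and $Y=Z_0-\psi(Q)$. Since $k_\mu/k_{\mu-1}=\varepsilon^{\mu+1}$ and $\mathbf 1^Ts=0$, differentiation in $\tau$ gives
$$\begin{aligned}
Q'&=s-\sigma/N,\\
Z_\mu'&=\varepsilon^{\mu+1}\big(Z_{\mu+1}-P\lceil Q\rfloor^{m-\mu}\big)-g_\mu Z_\mu,\qquad 0\le\mu<m,\\
Z_m'&=\varepsilon^{m+1}(Z_{m+1}-s)-g_mZ_m .
\end{aligned}\tag{7}$$
By (5), $\|Z_{m+1}\|_\infty\le1/(2N)$. In these variables, $h$ becomes $\hat h=\theta h/R\le\varepsilon$, and the noise bound becomes $\nu/R^{m+1}\le\varepsilon$.

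An *arc* is such a rescaled solution, restricted to an interval $[-\hat h,\tau_{\max}]$ on which $\|Q\|_\infty\le1$ and $\operatorname{osc}Z_\mu\le1$ for $0\le\mu\le m$.

In this section and in Section 6, $K$ denotes constants that depend only on $m,N,a_{\max},\Lambda$. The phrase "for small $\varepsilon$" refers to a threshold that depends only on these numbers and on any tolerance already fixed. In particular, all estimates are uniform over arcs, scales and networks.

**Lemma 1.** Let $A=a_{\max}N^2/2$.

(a) For every $\xi\in\mathbb R^n$, $|\xi^Ts|\le A\operatorname{osc}\xi$. If $\sigma_{ij}\in\operatorname{Sign}(\xi_i-\xi_j+e_{ij})$ with $|e_{ij}|\le\delta$ for all $i<j$, then
$$\xi^Ts\ge\sum_{i<j}a_{ij}|\xi_i-\xi_j|-2A\delta .$$

(b) On an arc, $\|Q'\|_\infty\le K$ and $\|Z_\mu'\|_\infty\le K\varepsilon^{\mu+1}+g_\mu$. For $\tau\ge0$, we have $\sigma_{ij}\in\operatorname{Sign}(Y_i-Y_j+e_{ij})$ with $|e_{ij}|\le K\varepsilon$.

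*Proof.* Antisymmetry gives $\xi^Ts=\sum_{i<j}a_{ij}\sigma_{ij}(\xi_i-\xi_j)$, which implies (a).

The bounds on the derivatives follow from (7) and $\|Z_\mu\|_\infty\le\operatorname{osc}Z_\mu\le1$. They show that, during a delay, $Y_i-Y_j=(y_{i,0}-y_{j,0})/R^{m+1}$ changes by at most $(K+2g_0)\hat h$. Since $\hat h\le\varepsilon$ and $g_0\hat h=\gamma_0h\le\varepsilon$, the last claim follows from (2). ∎

## 5 Convergence of the consensus component of S-REDCHO

The second term of (6) becomes small once the $q_i$ are small.

**Lemma 2.** There are $r_0\in(0,1]$ and $c_1>0$, depending only on the design parameters, with the following property. Suppose that $\|q(t)\|_\infty\le r$ for all large $t$, where $0\le r\le r_0$. Then, after a finite time,
$$|\chi_{i,\mu}|\le c_1r^{m+1-\mu}\quad\text{for all }i,\mu,\qquad\text{and}\qquad\dot e=\tilde\Gamma e .$$

*Proof.* Since $G$ is lower triangular and $r\le1$, the $\mu$-th entry of $Gp(q_i)$ is $O(r^{m-\mu})$ for $\mu<m$. Its last entry is $O(r)$.

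Take $\Upsilon$ and $c$ from Proposition A.2. The derivative $\partial\Upsilon/\partial\chi_\mu$ is homogeneous of degree $\mu-m$, so it is bounded by a multiple of $\Upsilon^{\mu-m}$. Thus, while $\chi_i\ne0$,
$$\frac d{dt}\Upsilon(\chi_i)\le-c+c_2r+c_2\sum_{\mu<m}\Big(\frac r{\Upsilon(\chi_i)}\Big)^{m-\mu}$$
for a constant $c_2$. For $r_0$ small and $c_3$ large, the right side is at most $-c/2$ whenever $\Upsilon(\chi_i)>c_3r$. Hence $\Upsilon(\chi_i)\le c_3r$ after a finite time, also when $r=0$. Homogeneity gives the bound on $\chi_{i,\mu}$.

Next, (4) gives
$$\frac d{dt}(Gx_i-\chi_i)=\tilde\Gamma(Gx_i-\chi_i)+B\big(k_m\theta^{m+1}s_i+\operatorname{sat}(l^T\chi_i)-l^T\chi_i\big).$$
Decrease $r_0$ so that the bound just proved implies $|l^T\chi_i|\le1$. Averaging over $i$ and using $\mathbf 1^Ts=0$ yields $\dot e=\tilde\Gamma e$. ∎

## 6 Convergence of the consensus error

We show that the entries of $Q,Z_0,\dots,Z_m$ become ordered in nearly the same way, regardless of the switching. This makes the correction in each equation of (7) dissipative.

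Let $T_\mu=\varepsilon^{-\mu-1/4}$. A time $\tau$ on an arc is *$\mu$-regular* if
$$\tau\ge2T_\mu\qquad\text{and}\qquad g_{\max}\le\varepsilon^{\mu+1/2}.$$
A $\mu$-regular time is also regular for every smaller index. The next lemma is the only place where connectivity is used.

**Lemma 3.** At every $0$-regular time $\tau$,
$$\operatorname{osc}Y(\tau)+\max_{\tau'\in[\tau-1,\tau]}\|Q(\tau')-Q(\tau)\|_\infty\le K\varepsilon^{1/(8m+16)} .$$

*Proof.* Let $J=[\tau-1-\varepsilon^{-1/8},\tau]$, which lies in $[0,\tau]$. Freeze $\zeta=Z_0(\tau)$ and put $\xi=\zeta-\psi(Q)$ on $J$. By Lemma 1(b), $\xi$ is $K$-Lipschitz and $\|Z_0-\zeta\|_\infty\le K\varepsilon^{3/8}$ on $J$. So Lemma 1(a) applies to $\xi$ with $\delta=K\varepsilon^{3/8}$.

*Step 1: dissipation by the network.* For a constant vector $\xi^0$,
$$\sum_{i<j}a_{ij}|\xi^0_i-\xi^0_j|=\int_{\min\xi^0}^{\max\xi^0}\ \sum_{i,j:\ \xi^0_i>r\ge\xi^0_j}a_{ij}\,dr .$$
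By Assumption 1, the time integral of this quantity over an interval $I$ is at least $(|I|-\varepsilon)\operatorname{osc}\xi^0$.

If $I\subseteq J$ and $|I|\le\varepsilon^{1/2}$, replacing $\xi$ by one of its values on $I$ changes the integrals of $\sum a_{ij}|\xi_i-\xi_j|$ and of $\operatorname{osc}\xi$ by at most $K\varepsilon$. Every $[\tau_1,\tau_2]\subseteq J$ splits into at most $3\varepsilon^{-5/8}$ such intervals, and $\delta|J|\le K\varepsilon^{1/4}$. Therefore
$$\int_{\tau_1}^{\tau_2}\xi^Ts\ \ge\int_{\tau_1}^{\tau_2}\operatorname{osc}\xi-K\varepsilon^{1/4}.\tag{8}$$

*Step 2: one Lyapunov function for each median.* Let $F(c)=\|\zeta-c\mathbf 1\|_1$. Its minimizers form a closed interval $\mathcal M\subseteq[\min\zeta,\max\zeta]$. Outside $\mathcal M$ the slopes of $F$ are nonzero integers, so $F(c)-\min F\ge\operatorname{dist}(c,\mathcal M)$.

For $c\in\mathcal M$, put $Q^c=\psi^{-1}(\zeta-c\mathbf 1)\in[-1,1]^n$ and
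$$V_c=\sum_i\int_{Q_i^c}^{Q_i}\big(\psi(r)-\psi(Q^c_i)\big)\,dr .$$
The gradient of $V_c$ is $\psi(Q)-(\zeta-c\mathbf 1)=c\mathbf 1-\xi$. By (1) and the monotonicity of $\psi$,
$$\frac{2^{-m}}{m+2}\|Q-Q^c\|_\infty^{m+2}\le V_c\le2\|\xi-c\mathbf 1\|_1\le4N .\tag{9}$$
Using $\mathbf 1^Ts=0$, $\psi(Q)^T\sigma=\|\zeta-\xi\|_1$ and $(\zeta-c\mathbf 1)^T\sigma\le\min F$, we get
$$V_c'\le-\xi^Ts-\tfrac1N\big(\|\zeta-\xi\|_1-\min F\big).$$
Let $\hat\xi=(\max\xi+\min\xi)/2$. Then $\|\zeta-\xi\|_1\ge F(\hat\xi)-\frac N2\operatorname{osc}\xi$. Together with (8), this gives, for all $c\in\mathcal M$ and $[\tau_1,\tau_2]\subseteq J$,
$$V_c(\tau_2)+\int_{\tau_1}^{\tau_2}\mathcal D\le V_c(\tau_1)+K\varepsilon^{1/4},\qquad\mathcal D:=\tfrac12\operatorname{osc}\xi+\tfrac1N\operatorname{dist}(\hat\xi,\mathcal M).\tag{10}$$

*Step 3: choice of the median.* By (9) and (10), $\int_J\mathcal D\le K$. So $\mathcal D(\tau_1)\le K\varepsilon^{1/8}$ for some $\tau_1\in J$ with $\tau_1\le\tau-1$. Let $c$ be the point of $\mathcal M$ nearest to $\hat\xi(\tau_1)$. Then $\|\xi(\tau_1)-c\mathbf 1\|_\infty\le N\mathcal D(\tau_1)$.

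Now (9) and (10) give $V_c\le K\varepsilon^{1/8}$ on $[\tau_1,\tau]$. Thus $\|Q-Q^c\|_\infty\le K\varepsilon^{1/(8m+16)}$ on $[\tau-1,\tau]$. Since $Y(\tau)-c\mathbf 1=\psi(Q^c)-\psi(Q(\tau))$, the lemma follows. ∎

For an ordered pair of agents $(i,j)$, write
$$\Delta=Q_i-Q_j,\qquad d_\mu=(Z_\mu)_i-(Z_\mu)_j,\qquad f_\mu=\lceil Q_i\rfloor^{m-\mu}-\lceil Q_j\rfloor^{m-\mu},$$
where $f_\mu$ is defined for $-1\le\mu<m$.

For two such quantities, write $f\sim_\mu\tilde f$ if the following holds. For each $\alpha>0$ there is $\eta>0$ such that, for small $\varepsilon$, for all pairs and at all $\mu$-regular times of all arcs,
$$f\ge\alpha\ \Rightarrow\ \tilde f\ge\eta,\qquad\tilde f\ge\alpha\ \Rightarrow\ f\ge\eta .$$
Note that $\eta$ does not depend on $\varepsilon$. The relation is symmetric and transitive, and $\sim_{\mu-1}$ implies $\sim_\mu$. By (1), $f_k\sim_0\Delta$ for $-1\le k<m$.

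**Lemma 4.** For $0\le\mu\le m$, $d_\mu\sim_\mu\Delta$.

*Proof.* We have $|d_0-f_{-1}|\le\operatorname{osc}Y$. So Lemma 3 gives $d_0\sim_0f_{-1}\sim_0\Delta$.

Let $\mu\ge1$ and assume the claim for $\mu-1$, so that $d_{\mu-1}\sim_{\mu-1}f_{\mu-1}$. It suffices to prove $d_\mu\sim_\mu d_{\mu-1}$.

Let $\tau$ be $\mu$-regular. All times in $J=[\tau-T_\mu,\tau]$ are $(\mu-1)$-regular, because $T_\mu\ge2T_{\mu-1}$. By Lemma 1(b), $d_\mu$ varies by at most $K\varepsilon^{1/4}$ on $J$. Also $g_{\mu-1}|d_{\mu-1}|\le\varepsilon^{\mu+1/2}$. Hence, on $J$,
$$d_{\mu-1}'=\varepsilon^\mu\big(d_\mu(\tau)-f_{\mu-1}+\omega\big),\qquad|\omega|\le K\varepsilon^{1/4},\qquad\varepsilon^\mu|J|=\varepsilon^{-1/4}.$$
Fix $\alpha>0$, and let $\eta$ correspond to $\alpha/2$ in $d_{\mu-1}\sim_{\mu-1}f_{\mu-1}$. Take $\varepsilon$ small.

Suppose $d_\mu(\tau)\ge\alpha$. Whenever $d_{\mu-1}<\eta$ on $J$, we have $f_{\mu-1}<\alpha/2$, and so $d_{\mu-1}'\ge\varepsilon^\mu\alpha/4$. Since $d_{\mu-1}\ge-1$,
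$$d_{\mu-1}(\tau)\ge\min\{\eta,\ -1+\varepsilon^{-1/4}\alpha/4\}=\eta .$$

Suppose instead $d_\mu(\tau)<\eta/2$. Whenever $d_{\mu-1}\ge\alpha/2$ on $J$, we have $f_{\mu-1}\ge\eta$, and so $d_{\mu-1}'\le-\varepsilon^\mu\eta/4$. In the same way, $d_{\mu-1}(\tau)\le\alpha/2$. Thus $d_{\mu-1}(\tau)\ge\alpha$ implies $d_\mu(\tau)\ge\eta/2$. ∎

**Lemma 5.** Fix $\alpha>0$. For small $\varepsilon$, at every $m$-regular time $\tau$,
$$\|Z_m(\tau)\|^2-\|Z_m(\tau-1)\|^2\le-\varepsilon^{m+1}\Big(\frac{\operatorname{osc}Z_m(\tau)}N-5\alpha\Big).$$

*Proof.* Let $\zeta=Z_m(\tau)$, and let $\langle\cdot\rangle$ denote the integral over $[\tau-1,\tau]$. Below, $o(1)$ tends to zero with $\varepsilon$, uniformly over arcs.

If $\zeta_i-\zeta_j\ge\alpha$, Lemma 4 gives $Q_i(\tau)-Q_j(\tau)\ge\eta$. So $Q_i(\tau)\ge\eta/2$ or $Q_j(\tau)\le-\eta/2$. By Lemma 3, the corresponding sign is constant on $[\tau-1,\tau]$. Hence
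$$\zeta_i-\zeta_j\ge\alpha\quad\Rightarrow\quad\langle\sigma_i\rangle=1\ \text{ or }\ \langle\sigma_j\rangle=-1 .$$
Let $c=\max\{\zeta_i:\langle\sigma_i\rangle<1\}$, or $c=\min\zeta$ if this set is empty. Then $\langle\sigma_i\rangle=1$ when $\zeta_i>c$, and $\langle\sigma_i\rangle=-1$ when $\zeta_i\le c-\alpha$. Consequently
$$(\zeta-c\mathbf 1)^T\langle\sigma\rangle\ge\|\zeta-c\mathbf 1\|_1-2N\alpha .$$

By (7) and Lemma 3, $\langle s\rangle=\langle\sigma\rangle/N+o(1)$. Both $s$ and $Z_{m+1}$ are orthogonal to $\mathbf 1$, and $\|Z_{m+1}\|_\infty\le1/(2N)$. Therefore
$$\zeta^T\langle Z_{m+1}-s\rangle=(\zeta-c\mathbf 1)^T\langle Z_{m+1}-s\rangle\le-\frac{\|\zeta-c\mathbf 1\|_1}{2N}+2\alpha+o(1).$$
Here $\|\zeta-c\mathbf 1\|_1\ge\operatorname{osc}\zeta$. Finally, $(\|Z_m\|^2)'\le2\varepsilon^{m+1}Z_m^T(Z_{m+1}-s)$, and $Z_m=\zeta+o(1)$ on $[\tau-1,\tau]$ by Lemma 1(b). Integration gives the claim. ∎

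We now choose a measure of the consensus error. Let $\ell=4^{-(m+1)}$ and $b_0=\ell/(4NA)$. Lemma 4 gives $d_\mu\sim_\mu f_\mu$ for $\mu<m$. So we can successively choose $b_1,\dots,b_m\in(0,1]$, independent of $\varepsilon$, such that for small $\varepsilon$ and at $\mu$-regular times,
$$d_\mu\ge\ell b_\mu\quad\Rightarrow\quad f_\mu\ge2b_{\mu+1}.\tag{11}$$
Put $|\xi|_\mu=\operatorname{osc}\xi$ for $\mu<m$ and $|\xi|_m=2\|\xi\|\ge\operatorname{osc}\xi$. Define
$$\mathcal N=\max\Big\{\|q\|_{m+2},\ \max_{0\le\mu\le m}\Big(\frac{|P\mathbf z_\mu|_\mu}{b_\mu k_{\mu-1}\theta^\mu}\Big)^{\frac1{m+1-\mu}}\Big\}.\tag{12}$$
Thus $\mathcal N/R$ is the largest of $\|Q\|_{m+2}$ and the numbers $(|Z_\mu|_\mu/b_\mu)^{1/(m+1-\mu)}$.

**Lemma 6.** For small $\varepsilon$ there is $T^*$, depending only on $\varepsilon,m,N,a_{\max},\Lambda$, with the following property. If $R>0$, $R\ge R_*$ and $\mathcal N\le R/2$ on $[t_1-h,t_1]$, then $\mathcal N(t)<R$ for $t\ge t_1$, and $\mathcal N(t)\le R/4$ for $t\ge t_1+T^*R/\theta$.

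*Proof.* At $\tau=0$ we have $\|Q\|_{m+2}\le1/2$ and $|Z_\mu|_\mu\le b_\mu/2$. As long as $\mathcal N\le R$, the solution is an arc with $|Z_\mu|_\mu\le b_\mu$. We show that on any such arc
$$\|Q\|_{m+2}\le\tfrac12,\qquad|Z_\mu|_\mu\le\tfrac23b_\mu\qquad(\tau\ge0),$$
and that these bounds improve to $1/4$ and $\ell b_\mu$ after a time $T^*$. By continuity, the first pair of bounds prevents $\mathcal N$ from reaching $R$. The second pair gives $\mathcal N\le R/4$.

*The variable $Q$.* Since $\psi(Q)=Z_0-Y$, Lemma 1 gives
$$\Big(\frac{\|Q\|_{m+2}^{m+2}}{m+2}\Big)'=Z_0^Ts-Y^Ts-\frac1N\sum_i|Q_i|^{m+1}\le Ab_0+K\varepsilon-\frac{\|Q\|_{m+2}^{m+1}}N .$$
For small $\varepsilon$, this is at most $-\ell/(2N)$ whenever $\|Q\|_{m+2}\ge1/4$. Both bounds on $Q$ follow.

*The variable $Z_\mu$ when $g_{\max}>\varepsilon^{\mu+1/2}$.* Here $g_\mu\ge\varepsilon^{\mu+1/2}/\Lambda$. Variation of constants in (7) gives
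$$|Z_\mu(\tau)|_\mu\le\tfrac12b_\mu\exp\big(-\varepsilon^{\mu+1/2}\tau/\Lambda\big)+K\varepsilon^{1/2}.$$
Both bounds follow for small $\varepsilon$.

*The variable $Z_\mu$ when $g_{\max}\le\varepsilon^{\mu+1/2}$.* For $\tau\le2T_\mu$, Lemma 1(b) gives $|Z_\mu|_\mu\le b_\mu/2+K\varepsilon^{1/4}\le2b_\mu/3$. All later times are $\mu$-regular.

If $\mu<m$, then (7) and (11) show, for every pair of agents, that
$$d_\mu\ge\ell b_\mu\quad\Rightarrow\quad d_\mu'\le\varepsilon^{\mu+1}(d_{\mu+1}-f_\mu)\le-\varepsilon^{\mu+1}b_{\mu+1}.$$
Both bounds follow by maximizing over pairs.

If $\mu=m$, note that $\mathbf 1^TZ_m=0$. Hence $|Z_m|_m\ge\ell b_m$ implies $\operatorname{osc}Z_m\ge\ell b_m/(2\sqrt N)$. Lemma 5, with a sufficiently small fixed $\alpha$, then gives a constant $c'>0$ such that
$$|Z_m(\tau)|_m^2\le\max\big\{\ell^2b_m^2,\ |Z_m(\tau-1)|_m^2-c'\varepsilon^{m+1}\big\}\qquad(\tau\ge2T_m).$$
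Iterating this inequality gives both bounds. ∎

**Corollary 7.** For small $\varepsilon$, every solution satisfies $\mathcal N(t)\le R_*$ after a finite time. In the ideal case, $\mathcal N(t)=0$ for $t\ge t_0+4(T^*+1)\mathcal N(t_0)/\theta$.

*Proof.* Take $t_1=t_0+h$ and any positive $R\ge\max\{R_*,\,2\max_{[t_0,t_1]}\mathcal N\}$, and apply Lemma 6. Put $t_2=t_1+(T^*+1)R/\theta$. Since $h\le R/\theta$, we have $\mathcal N\le R/4$ on $[t_2-h,t_2]$. So the lemma applies again at $t_2$ with $R/2$, provided $R/2\ge R_*$.

If $R_*>0$, this process ends at a scale below $2R_*$, which gives the first claim. If $R_*=0$, it continues indefinitely, and its steps last $2(T^*+1)R/\theta$ in total. Let $R$ decrease to $2\mathcal N(t_0)$ to conclude. ∎

## 7 Convergence of S-REDCHO

We can now combine the two parts of (6).

**Theorem 8.** Fix $m\ge1$, $N\ge2$, $a_{\max}\ge1$ and $\Lambda\ge1$. There is $\varepsilon^*>0$, depending only on these numbers, such that the following holds.

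Let $0<\varepsilon\le\varepsilon^*$ and $L\ge0$. Let $\gamma_0,\dots,\gamma_m>0$ satisfy $\max_\mu\gamma_\mu\le\Lambda\min_\mu\gamma_\mu$, and choose the gains as in (5). Then there are $c_T,c_E,\rho_0>0$, depending only on these design parameters, with the following properties. They hold for every network of $2\le n\le N$ agents satisfying Assumption 1, all signals satisfying Assumption 2, and every solution of (2), (4) from any initial state.

1. If $h=\nu=0$, S-REDCHO achieves global robust EDC. All outputs coincide for $t\ge t_0+c_T\mathcal N(t_0)/\theta$, with $\mathcal N$ as in (12). After a finite time, their common error $y_i-\bar{\mathbf u}$ solves a linear system with eigenvalues $-\gamma_0,\dots,-\gamma_m$. In particular, this holds under every measurable switching among connected undirected graphs.

2. If $\rho:=\max\{h,\nu^{1/(m+1)}\}\le\rho_0$, then for all $i$ and $0\le\mu\le m$,
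$$\limsup_{t\to\infty}\big|y_{i,\mu}(t)-\bar u^{(\mu)}(t)\big|\le c_E\,\rho^{m+1-\mu}.$$

*Proof.* Let $\varepsilon^*$ be the threshold in Lemma 6, and let $c_T=4(T^*+1)$.

If $h=\nu=0$, Corollary 7 gives $q=0$ and $z_i=\bar z$ from the stated time on. By (6), the outputs then coincide. Lemma 2 with $r=0$ gives $\chi_i=0$ and $\dot e=\tilde\Gamma e$ after a further finite time. From then on $y_i-\bar{\mathbf u}=-e$, and $\tilde\Gamma$ has characteristic polynomial $\pi$. This proves part 1.

For part 2, $R_*$ is at most a design constant times $\rho$. Choose $\rho_0$ so that $\rho\le\rho_0$ implies $\gamma_0h\le\varepsilon$ and $R_*\le r_0$. By Corollary 7, eventually $|q_i|\le R_*$ and $z_{i,\mu}-\bar z_\mu=O(R_*^{m+1-\mu})$. Since $G$ is lower triangular and $R_*\le1$, the $\mu$-th entry of the consensus error in (6) is $O(R_*^{m+1-\mu})$. Lemma 2 with $r=R_*$ gives the same bound for $\bar\chi_\mu$, and $e\to0$. ∎

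**Remark.** The states $\chi_i$ are needed only for part 2. If they are removed and $v_i=0$, Section 6 is unchanged. Part 1 then still holds, because $\dot{\bar x}=\Gamma\bar x$ once $q=0$.

## 8 Analytical examples

The first example shows that Theorem 8 cannot be obtained by retuning REDCHO.

**Proposition 9.** There is $M_0$ such that the following holds for $m=1$, $u_i\equiv0$ and $n=12M$ with $M\ge M_0$. For all $k_0,k_1,\theta,\gamma_0,\gamma_1>0$, every neighborhood of the origin contains a trajectory of (3), defined for all $t\ge t_0$, whose outputs do not approach consensus. The trajectory is generated by switching among connected unweighted graphs with a positive dwell time.

*Proof.* Let $\lambda=k_1/k_0^2$ and $X_\mu=[x_{1,\mu},\dots,x_{n,\mu}]^T$. Since $y_i=-Gx_i$, it suffices to find arbitrarily small trajectories with $\mathbf 1^TX_\mu=0$ that do not tend to zero.

*Case 1: $\lambda\ge\lambda_0$, for an absolute constant $\lambda_0$.* Split the agents into two copies of $\mathbb Z_{6M}$. For $a\in\{2,3\}$, join $i$ in the first copy to $i,\dots,i+a-1$ in the second. These graphs are connected and $a$-regular.

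Give all agents in the first copy the state $(R^2\xi,\ \theta\sqrt{k_1}R\zeta)$, and the others the opposite state. In the time $\tau=\theta\sqrt{k_1}\,t/R$, system (3) reduces to
$$\xi'=\zeta-a\lambda^{-1/2}\lceil2\xi\rfloor^{1/2}-g_0\xi,\qquad\zeta'\in-a\operatorname{Sign}(\xi)-g_1\zeta,$$
where $g_0,g_1\to0$ as $R\to0$.

Start at $(0,w)$ with $1\le w\le2$. Use degree $a_1$ until $\zeta=0$, and then degree $a_2$ until $\xi=0$. Take $(a_1,a_2)=(2,3)$ if $w\le3/2$, and $(3,2)$ otherwise.

Without the terms in $\lambda^{-1/2},g_0,g_1$, the two phases last $w/a_1$ and $w/\sqrt6$. They end at $(0,-w\sqrt{a_2/a_1})$, and $w\sqrt{a_2/a_1}\in[1.2,1.9]$. The crossings are transversal, and the omitted terms are uniformly small on bounded sets. So, for $\lambda\ge\lambda_0$ and small $R$, each phase lasts at least $1/4$ and the final amplitude lies in $[1,2]$. By symmetry, the construction can be repeated forever.

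*Case 2: $\delta:=\lambda/M\le\delta_0$, for an absolute constant $\delta_0$.* Take a connected graph $\mathcal G$ on 12 vertices, with incidence matrix $D$. Replace each vertex by $M$ agents with equal states, and each edge by a complete bipartite graph. Write the 12 states as $(R^2\xi,\ Mk_0\theta R\zeta)$ with $\xi,\zeta\in\mathbf 1^\perp\subset\mathbb R^{12}$. In the time $\tau=Mk_0\theta t/R$, system (3) reduces to
$$\xi'=\zeta-\Phi_{\mathcal G}(\xi)-g_0\xi,\qquad\zeta'\in-\delta D\operatorname{Sign}(D^T\xi)-g_1\zeta,$$
where $\Phi_{\mathcal G}(\xi)=D\lceil D^T\xi\rfloor^{1/2}$. Take $R$ so small that $g_0,g_1\le\delta^2$.

Let $\zeta^*$ equal $1$ on $\{1,\dots,6\}$ and $-1$ on $\{7,\dots,12\}$. We will keep $\zeta$ close to $\zeta^*$ forever.

A solution $\xi^{\mathcal G}\in\mathbf 1^\perp$ of $\Phi_{\mathcal G}(\xi)=\zeta^*$ corresponds to a flow with net outflows $\zeta^*$, such that $\xi$ drops along each edge by the square of its flow. When all flows are nonzero, put $s^{\mathcal G}=D\operatorname{sign}(D^T\xi^{\mathcal G})$. Its entries are out-degrees minus in-degrees. We use two graphs.

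- The path $1\to2\to\dots\to12$ has flows $1,\dots,6,\dots,1$. Its vector $s^{\mathcal G}$ is $1$ at vertex 1, $-1$ at vertex 12, and zero elsewhere.

- The second graph contains the path $1\to2\to3\to4\to7$ with flows $1,2,3,4$, and the path $6\to9\to10\to11\to12$ with flows $4,3,2,1$. They are joined by three routes: $7\to5\to6$ with flows $f,f+1$; $7\to8\to6$ with flows $f+1,f$; and $7\to6$ with flow $2-2f$. The three drops agree when $f^2+(f+1)^2=(2-2f)^2$, which holds for $f=(5-\sqrt{19})/2\in(0,1)$. Two edges leave $\{1,\dots,6\}$ and three enter it, so $\sum_{i\le6}s_i^{\mathcal G}=-1$.

Let $\mathcal F$ consist of all relabelings of these two graphs that preserve $\zeta^*$. Over the relabelings of the first graph, the vectors $s^{\mathcal G}$ span $\mathbf 1^\perp$ and have mean $\zeta^*/6$. Over those of the second, their mean is $-\zeta^*/6$. So zero is a combination, with positive coefficients, of a spanning set. By compactness of the unit sphere, there is $c_0>0$ such that
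$$\max_{\mathcal G\in\mathcal F}w^Ts^{\mathcal G}\ge2c_0\|w\|\qquad\text{for all }w\in\mathbf 1^\perp .\tag{13}$$

Around each $\xi^{\mathcal G}$, choose a closed ball on which all edge signs are constant. The map $\Phi_{\mathcal G}$ is continuous and strictly monotone on $\mathbf 1^\perp$. Hence $(\xi-\xi^{\mathcal G})^T(\Phi_{\mathcal G}(\xi)-\zeta^*)$ has a positive minimum on each compact annulus centered at $\xi^{\mathcal G}$. Differentiating $\|\xi-\xi^{\mathcal G}\|^2$ then gives $r_1,T_1>0$ with the following property. As long as $\|\zeta-\zeta^*\|\le r_1$ and $g_0\le r_1$, the graph $\mathcal G$ brings $\xi$ from any of the balls into its own ball within time $T_1$, and keeps it there.

Start with $\zeta=\zeta^*$ and $\xi$ in one of the balls. Switch at the times $jT$, choosing a graph that attains the maximum in (13) for $w_j=\zeta(jT)-\zeta^*$. Let $K$ now denote absolute constants. While $\|\zeta-\zeta^*\|\le r_1$, we have $\|\zeta'\|\le K\delta$ and
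$$w_{j+1}=w_j-\delta T(s^{\mathcal G}+\omega_j),\qquad\|\omega_j\|\le K(T_1/T+\delta).$$
Fix $T$ large and then $\delta_0$ small, so that $\|\omega_j\|\le c_0$. Then
$$\|w_{j+1}\|^2\le\|w_j\|^2-2c_0\delta T\|w_j\|+K\delta^2T^2 .$$
So $\|w_j\|$ can increase only while it is below $K\delta T$, and $\|\zeta-\zeta^*\|\le K\delta T$ throughout. For $\delta_0$ small this is less than $\min\{r_1,1\}$. Hence the construction continues forever, and $\zeta$ stays away from zero.

For $M\ge M_0:=\lambda_0/\delta_0$, the two cases cover every $\lambda>0$. In both cases $(\xi,\zeta)$ is bounded uniformly in $R$, so the trajectory shrinks to the origin as $R\to0$. ∎

The second example shows that exactness is impossible in general when $h>0$, and that the power of $h$ in Theorem 8 is optimal.

**Proposition 10.** Let $n\ge3$, $L>0$, $h>0$ and $0\le\mu\le m$. Consider any deterministic causal protocol in which agents exchange information only over active links. There are a network satisfying Assumption 1 and signals satisfying Assumption 2 for which
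$$\limsup_{t\to\infty}\big|y_{1,\mu}(t)-\bar u^{(\mu)}(t)\big|\ge\frac Ln\,|\varphi^{(\mu)}(h)|=\frac{L\,h^{m+1-\mu}}{n\,(m+1-\mu)!}\,(1+O(h)).$$
Here $\varphi$ solves $\pi(d/dt)\varphi=1$ with zero initial data at time $0$, and the expansion is for $h\to0$.

*Proof.* Let the graph be alternately empty and complete, each time for a duration $h$. Every cut of the complete graph has at least two edges, so Assumption 1 holds.

Let $u_i=0$ for $i\ne2$. Let $\pi(d/dt)u_2$ be zero while the graph is complete, and equal to $L$ or $-L$ on each interval where it is empty. Assumption 2 holds for every choice of signs.

At the end of an empty interval, the output of agent 1 is the same for both choices of the latest sign. The two values of $\bar u^{(\mu)}$ differ by $2L|\varphi^{(\mu)}(h)|/n$. Choosing the worse sign on each interval in turn proves the claim. ∎

## 9 Conclusions

S-REDCHO tracks the average and its first $m$ derivatives exactly, from any initial state and with one shared scalar, under arbitrary switching among connected undirected graphs. Short losses of connectivity cause an error of optimal order. REDCHO itself cannot give the switching guarantee at $m=1$, for the network sizes of Proposition 9.

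The design needs the bounds $N$, $a_{\max}$ and $L$. The threshold $\varepsilon^*$ is proved to exist but is not computed, so a practical tuning procedure such as that of [7] remains to be developed. Directed switching networks, and the analogue of Proposition 9 for $m\ge2$, are not treated here.

## Appendix A. Homogeneous stabilization of an integrator chain

We use the dilation $\chi_\mu\mapsto\lambda^{m+1-\mu}\chi_\mu$, $\lambda>0$, on $\mathbb R^{m+1}$. A function is homogeneous of degree $d$ if this dilation multiplies it by $\lambda^d$.

**Proposition A.1** (relay polynomial controller of [11]). For every $m\ge1$ there are $\beta,\beta_0,\dots,\beta_m>0$ such that, with
$$\mathcal K(\chi)=-\beta\operatorname{Sign}\Big(\sum_{\mu=0}^m\beta_\mu\lceil\chi_\mu\rfloor^{\frac{m+1}{m+1-\mu}}\Big),$$
the origin of $\dot\chi\in A_0\chi+B\mathcal K(\chi)$ is globally finite-time stable.

This inclusion is upper semicontinuous, has nonempty compact convex values, and is homogeneous of degree $-1$. The converse theorem [13, Theorem 4.24] gives it a continuously differentiable homogeneous strict Lyapunov function $V$ of degree $m+2$. Taking $\Upsilon=V^{1/(m+2)}$ gives the following form.

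**Proposition A.2.** There are $c>0$ and a continuous positive definite function $\Upsilon$, homogeneous of degree one and continuously differentiable away from the origin, such that
$$\nabla\Upsilon(\chi)^T(A_0\chi+B\kappa)\le-c\qquad\text{for all }\chi\ne0,\ \kappa\in\mathcal K(\chi).$$
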